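\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{framed}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\cB}{\mathsf{B}}
\newcommand{\cD}{\mathsf{D}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cQ}{\mathsf{Q}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Decoupled Monotone Indices for Functions of Age of Information Lose an Exponential Factor in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ sources that share one wireless channel and incur costs that grow with their Age of Information. The Whittle index of a source is computed without reference to the other sources, and it is exactly optimal for two sources with reliable channels. We determine how far this approach can go when cost increments grow by at most a factor $\rho>1$ per slot, as they do in the monitoring of linear systems. For reliable channels, we prove that the worst-case ratio of the Whittle index policy to the optimum is $\rho^{N-2}$, up to factors polynomial in $N$. Our main result is that redesigning the index cannot remove the exponential loss. Take any rule that maps a source's own cost function to an index that is non-decreasing in age, with ties broken by source label. For all large $N$, with reliable channels and all ages starting at one, the rule loses a factor $\rho^{cN}/N^{5}$ on some network of linear systems of dimension at most two. Here $c>0$ is a very small absolute constant, and the noise variances are unrestricted. The loss occurs even in comparison with an index policy tuned to the network. We also extend the lower bound for the Whittle index to unreliable channels with a common success probability $p>1-1/\rho$.
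\end{abstract}

\section{Introduction}

A base station that tracks many physical processes over a shared wireless channel can hear from only one of them at a time. Its knowledge of the others becomes stale in the meantime. Age of Information (AoI) \cite{kaul} measures this staleness, and in many monitoring problems the estimation error is a non-decreasing function of it. For an unstable linear time-invariant (LTI) system, that function is exponential.

The standard way to schedule such a network is the index approach of Whittle \cite{whittle}. Each source is studied in isolation, a number is assigned to each of its ages, and the source with the largest number transmits. Kadota et al.\ \cite{kadota} developed this policy for weighted linear AoI. Tripathi and Modiano \cite{tm} derived it for all non-decreasing costs and applied it to LTI monitoring. Wu et al.\ \cite{wu} gave a closed-form index for sensor scheduling over lossy channels, and indices for general costs with random arrivals appear in \cite{tang,ninomora}.

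Tripathi and Modiano proved that the Whittle index policy is exactly optimal for two sources with reliable channels, and that some index policy is optimal for three. With up to four sources they observed gaps below two percent. They asked whether the policy is always within a constant factor of optimal, and pointed to its comparison with the best index policy as one step in the analysis. For linear costs, asymptotic optimality has been shown under a recurrence assumption \cite{maatouk} and for two classes of users \cite{kriouile}. In those results the number of channels grows with the number of sources.

On the other hand, the Whittle index is known to fail for other restless bandits. Weber and Weiss \cite{ww} showed that it need not be asymptotically optimal. It can be arbitrarily bad for non-preemptive machine replenishment \cite{gms} and for indexable models of patient engagement \cite{ghosh}. Hong et al.\ \cite{hong} discuss instances whose optimal operating point is unstable under every LP-priority policy, and Raman et al.\ \cite{raman} limit all arm-by-arm indices when the reward is not a sum over arms. These examples are free to choose the transition laws or to couple the rewards. In the age problem the transitions are fixed and the costs are additive. For unstable LTI systems, Ramakanth et al.\ \cite{ramakanth} give conditions under which every policy has an error exponential in the number of sources. That is a bound on the optimum itself, whereas our bounds concern the ratio to the optimum.

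In this work, we ask what can be achieved by \emph{any} monotone index that is computed one source at a time. We call such a rule \emph{decoupled}. We consider costs whose increments grow by at most a factor $\rho>1$ per slot, which includes every LTI system whose matrix has squared norm at most $\rho$. For reliable channels we prove two results.

First, the worst-case ratio of the Whittle index policy lies between $\rho^{N-2}/(18N^2)$ and $N^5\rho^{N-2}$. The lower bound holds from every initial state, for scalar systems that differ only in their noise variances. This answers the question of \cite{tm} in the negative and gives the exact exponent, which vanishes at $N=2$.

Second, for large $N$, every decoupled rule has worst-case ratio at least $\rho^{cN}/N^5$, when ages start at one and ties are broken by label. The rule may know $N$ and $\rho$, may be discontinuous, and need not come from a relaxation. The hard networks have at most five types of systems, each of dimension at most two. On each of them, the rule is beaten by this factor by another \emph{index policy}, chosen with knowledge of the whole network. The loss is therefore caused by decoupling. We are not aware of an earlier lower bound of this kind for the age problem.

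These are worst-case statements. The examples use noise variances that differ by exponentially large factors. The second result is also purely asymptotic, since our constant $c$ is extremely small.

Section~\ref{sec:model} describes the model and Section~\ref{sec:rules} defines decoupled rules. Section~\ref{sec:rel} contains the two results above. Section~\ref{sec:unrel} extends the lower bound for the Whittle index to unreliable channels. The longer proofs are in the Appendix.

\section{Model}
\label{sec:model}

We use the model of \cite{tm}. There are $N\ge2$ sources, and one of them is scheduled in each slot $t=1,2,\dots$. A transmission by source $i$ succeeds with probability $p_i$, independently of the past. The age of source $i$ evolves as
\begin{equation}
A_i(t+1)=\begin{cases}1,&\text{if $i$ delivers in slot $t$},\\ A_i(t)+1,&\text{otherwise.}\end{cases}
\end{equation}
Channels are \emph{reliable} if every $p_i=1$. In that case we say that the scheduled source is \emph{served}. The \emph{fresh start} is the initial state in which every $A_i(1)=1$.

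Source $i$ has a positive non-decreasing cost function $f_i$. The cost of a policy $\pi$ is
\begin{equation}
C(\pi)=\sum_{i=1}^N\limsup_{T\to\infty}\frac1T\,\mathbb{E}\bigg[\sum_{t=1}^T f_i(A_i(t))\bigg],
\end{equation}
and $C^*$ is the infimum of $C(\pi)$ over causal policies.

An \emph{LTI source} observes a system $x(t+1)=Gx(t)+w(t)$, where the noise is i.i.d.\ $\mathcal{N}(0,\Sigma)$ and $\Sigma\neq0$. Its cost is the mean squared monitoring error at age $h$, which is \cite{tm}
\begin{equation}
\label{eq:lti}
f(h)=\sum_{k=0}^{h-1}\mathrm{Tr}\big(G^k\Sigma(G^k)^T\big).
\end{equation}

\begin{framed}
\begin{definition}
\textit{Costs of Growth $\rho$}\\
For a cost function $f$, put $f(0)=0$ and $\delta(h)=f(h)-f(h-1)$. For $\rho>1$, the class $\cF_\rho$ consists of the cost functions with $\delta(h+1)\le\rho\,\delta(h)$ for all $h\ge1$.
\end{definition}
\end{framed}

For an LTI source, $\delta(h)=\|G^{h-1}\Sigma^{1/2}\|_F^2$. Its cost is therefore in $\cF_\rho$ whenever the spectral norm satisfies $\|G\|^2\le\rho$.

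Round robin gives a useful baseline for reliable channels. It eventually keeps all ages at most $N$, and $f(N)\le N\rho^{N-1}f(1)$ for $f\in\cF_\rho$. Since $C^*\ge\sum_if_i(1)$, round robin is within a factor $N\rho^{N-1}$ of optimal, although it never looks at the costs.

\section{Decoupled Index Rules}
\label{sec:rules}

As in \cite{tm}, an \emph{index policy} schedules a source that maximizes $F_i(A_i(t))$, for some non-decreasing functions $F_1,\dots,F_N$. We break ties in favor of the smallest label. In general, each $F_i$ may depend on the whole network.

The Whittle index policy $\pi^W$ takes $F_i=W_i$, where \cite{tm}
\begin{equation}
\label{eq:wurc}
W_i(h)=p_i^2h\sum_{k=1}^\infty f_i(h+k)(1-p_i)^{k-1}-p_i\sum_{j=1}^hf_i(j).
\end{equation}
For reliable channels this becomes
\begin{equation}
\label{eq:wrc}
W_i(h)=hf_i(h+1)-\sum_{j=1}^hf_i(j)=\sum_{j=1}^hj\,\delta_i(j+1).
\end{equation}
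Much of the appeal of $W_i$ is that it depends on source $i$ alone. The next definition, stated for reliable channels, keeps this feature and drops the formula.

\begin{framed}
\begin{definition}
\textit{Decoupled Index Rule}\\
Fix $N$ and $\rho$. A decoupled index rule $\Phi$ assigns a non-decreasing function $\Phi(f,\cdot)$ on $\mathbb{Z}^+$ to each $f\in\cF_\rho$. On a network with costs $f_1,\dots,f_N$, it runs the index policy $\pi^\Phi$ with $F_i=\Phi(f_i,\cdot)$.
\end{definition}
\end{framed}

We assume nothing about how $\Phi$ depends on $f$, $N$ or $\rho$. Its values may lie in any totally ordered set, so rules that first break ties by age are included. Examples are the Whittle index, its discounted versions, the myopic index $f(h+1)-f(1)$, largest error first, oldest first, and any of these applied to a rounded or truncated cost.

\section{Reliable Channels}
\label{sec:rel}

We begin with the worst case of the Whittle index itself.

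\begin{framed}
\begin{theorem}
\label{thm:whittle}
Let $N\ge2$ and $\rho>1$, and let the channels be reliable. The following hold for every initial state and every way of breaking ties.

(a) If all costs are in $\cF_\rho$, then
\[C(\pi^W)\le N^5\rho^{N-2}\,C^*.\]

(b) There are $N$ scalar LTI sources, all with $G^2=\rho$, for which
\[C(\pi^W)\ge\frac{\rho^{N-2}}{18N^2}\,C^*.\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:whittle}.
\end{IEEEproof}

For example, with twenty scalar systems and $G=1.5$, the ratio can exceed $300$. For fixed $\rho$, the worst case of the Whittle index policy is within a polynomial factor of the guarantee for round robin.

The example in part (b) contains a chain of sources whose noise variances increase by a factor $\rho$ at each step. Of two neighbors in the chain, the older one always has the larger index. Neighbors must therefore alternate, and the noisiest source in the chain is served no more often than the quietest.

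This example is fragile. It stops working if the variances are rounded to powers of $\rho^{10}$ before the index is computed. One might hope that some such repair gives a good decoupled index. Our main result rules this out.

\begin{framed}
\begin{theorem}
\label{thm:main}
There are absolute constants $c>0$ and $N_0$ with the following property. For every $\rho>1$, every $N\ge N_0$ and every decoupled index rule $\Phi$, there are a network of $N$ LTI sources with reliable channels and an index policy $\pi$ such that, from the fresh start,
\[C(\pi^\Phi)\ge\frac{\rho^{cN}}{N^5}\,C(\pi)\ge\frac{\rho^{cN}}{N^5}\,C^*.\]
The network has at most five types of sources. Each has dimension at most two, diagonal $G$ and $\Sigma$, and $\|G\|^2\le\rho$.
\end{theorem}
\end{framed}

Theorems~\ref{thm:whittle} and \ref{thm:main} together give the order of the best possible exponent.

\begin{framed}
\begin{corollary}
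Fix $\rho>1$, and consider reliable channels, costs in $\cF_\rho$ and the fresh start. As $N\to\infty$, the best worst-case ratio $C(\pi^\Phi)/C^*$ achievable by decoupled index rules is $\rho^{\Theta(N)}$.
\end{corollary}
\end{framed}

We prove Theorem~\ref{thm:main} in two steps. A rule that avoids an exponential loss on simple networks must rank sources roughly by their current cost. Every rule that ranks them in this way is then trapped in an expensive oscillation on one fixed network.

\subsection{Properties of a Competitive Rule}

We use the constants
\begin{equation}
\begin{gathered}
L=2000,\qquad \sigma_k=(2L)^{k-7}\quad(1\le k\le7),\\
\sigma=\sigma_1,\qquad\kappa=\frac{\sigma}{100L}.
\end{gathered}
\end{equation}
Let $u=\lfloor N/710\rfloor$, and call $u$ slots one \emph{unit} of time. Note that $Lu\le2.9N$. Below, ``large $N$'' means larger than an absolute constant.

A \emph{profile} $g$ is the maximum of one or two affine functions with slopes in $[\sigma,1]$. We turn it into a diagonal LTI source as follows. Each affine piece $\alpha x+\beta$ gives one coordinate, with $G^2=\rho^\alpha$ and noise variance $\rho^{\alpha+\beta u}$. By \eqref{eq:lti}, this coordinate costs $\sum_{j=1}^h\rho^{\alpha j+\beta u}$ at age $h$. The cost $f_g$ of the source thus satisfies
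\begin{equation}
\label{eq:profile}
\rho^{u\,g(h/u)}\le f_g(h)\le2h\,\rho^{u\,g(h/u)}.
\end{equation}
We call $g(h/u)$ the \emph{level} of the source at age $h$.

\begin{framed}
\begin{definition}
\textit{Nearly Greedy Rules}\\
A decoupled rule $\Phi$ is nearly greedy if, for all profiles $g,g'$ and all integers $h,h'\in[u,Lu]$,
\[g(h/u)\ge g'(h'/u)+\sigma/2\]
implies $\Phi(f_g,h)>\Phi(f_{g'},h')$.
\end{definition}
\end{framed}

A decoupled rule makes the same comparison between two sources in every network that contains them. A single wrong comparison can therefore be punished in a network built for that purpose. The next lemma does this with the density count familiar from pinwheel scheduling \cite{holte}.

\begin{framed}
\begin{lemma}
\label{lem:test}
Suppose that the first $m$ sources have cost $f'$ and that $n$ further sources have cost $f$. Let $x,y$ be positive integers with $n/x+m/y>1$. If $\Phi(f,x)\le\Phi(f',y)$, then $C(\pi^\Phi)\ge f(x)/(xy+1)$.
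\end{lemma}
\end{framed}
\begin{IEEEproof}
Let $Y$ be the set of the first $m$ sources and $X$ the set of the $n$ further sources. Take any $xy+1$ consecutive slots after slot $y$. It suffices to show that some member of $X$ has age above $x$ in one of them. Suppose not. Then the first $xy$ of these slots contain at least $ny$ services of $X$.

Let $t$ be the slot of one such service. Since $Y$ wins ties, every member of $Y$ has age below $y$ in slot $t$. Hence the $y$ slots ending at $t$ contain at least $m$ services of $Y$, and so at most $y-m$ services of $X$. Working backwards from the last one, we can cover the services of $X$ in the $xy$ slots by at most $x$ disjoint intervals of this kind. Thus $ny\le x(y-m)$, a contradiction.
\end{IEEEproof}

We always compare $\pi^\Phi$ with an index policy of the following form.

\begin{framed}
\begin{lemma}
\label{lem:tier}
Let $U$ and $V$ be disjoint sets of $r\ge1$ and $n\ge1$ sources, and let $z>r$ be an integer, called the period. There is an index policy under which, from the fresh start, the ages in $U$ are eventually at most $z$ and the ages in $V$ are eventually at most $z\lceil n/(z-r)\rceil$.
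\end{lemma}
\end{framed}
\begin{IEEEproof}
Give a member of $U$ index $2$ at ages $h\ge z$ and index $-1$ at smaller ages. Give a member of $V$ index $1-1/h$, and give all other sources index $-1$. The members of $U$ are first served in slots $z,\dots,z+r-1$, and then exactly once every $z$ slots. At least $z-r$ of any $z$ consecutive slots go to $V$, whose members are served cyclically.
\end{IEEEproof}

\begin{framed}
\begin{theorem}
\label{thm:greedy}
Let $N$ be large, and let $\Phi$ be a decoupled rule that is not nearly greedy. Then there are a network of the kind described in Theorem~\ref{thm:main} and an index policy $\pi$ such that, from the fresh start, $C(\pi^\Phi)\ge\rho^{\kappa^2u}N^{-5}C(\pi)$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:greedy}.
\end{IEEEproof}

\subsection{A Network That Defeats Every Nearly Greedy Rule}

The \emph{mass} of a set of sources is its size divided by $u$. Our network has the five classes listed in Table~\ref{tab:net}. The class $\cS$ takes all sources left over by the other four, so its mass $s$ lies in $[200,201]$ for large $N$.

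Each class has one or two \emph{alarms}. An alarm has a \emph{rank} $k$ and a \emph{threshold} $\theta$, and stands for the affine function $\sigma_k(x-\theta)$. The profile of a class is the maximum of these functions over its alarms. The slopes $\sigma_k$ are far apart, so a nearly greedy rule treats the ranks as priorities, except within one unit of a threshold.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|l|}
\hline
Class & Mass & Alarms (rank, threshold)\\
\hline\hline
$\cB$ & $10$ & $(1,0)$ and $(7,630)$\\
$\cD$ & $100$ & $(2,400)$ and $(6,885)$\\
$\cS$ & $s$ & $(3,1380)$\\
$\cQ$ & $390$ & $(4,670)$\\
$\cP$ & $10$ & $(5,680)$\\
\hline
\end{tabular}
\caption{The five-class network. Thresholds are in units of $u$ slots.}
\label{tab:net}
\end{table}

\begin{framed}
\begin{theorem}
\label{thm:osc}
Let $N$ be large. On the network of Table~\ref{tab:net} with reliable channels and the fresh start, there is an index policy $\pi$ such that every nearly greedy rule $\Phi$ satisfies $C(\pi^\Phi)\ge\rho^{\sigma_6u/2}N^{-5}C(\pi)$.
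\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:osc}.
\end{IEEEproof}

The proof shows that the schedule repeats the pattern
\[\cD,\quad\cB,\quad(\cP\text{ and }\cQ),\quad\cS,\quad(\cD\text{ and }\cB),\quad\cP,\quad\cQ\]
forever. Classes $\cP$ and $\cQ$ come due together, and their backlog holds up $\cS$. The long service of $\cS$ lets $\cB$ age until it interrupts $\cD$. The interruption pushes $\cD$ past its upper threshold, which is the expensive event. Class $\cD$ then holds up $\cP$ and $\cQ$, and releases them in the order that makes them collide again.

Self-sustaining oscillations under priority rules are well known in queueing networks \cite{lukumar,rybko}, and the counterexample of \cite{ww} also rests on a cycle. The difficulty here is that we do not control the rule near a threshold, so a group of sources that is served on time may slowly disperse. In our pattern each of $\cD,\cS,\cP,\cQ$ is kept waiting and then served in consecutive slots once per cycle. This removes the errors before they can accumulate.

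\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:osc} if $\Phi$ is nearly greedy, and Theorem~\ref{thm:greedy} otherwise. We have $\sigma_6/2\ge\kappa^2$, and $u\ge N/711$ for large $N$. So we can take $c=\kappa^2/711$.
\end{IEEEproof}

This value of $c$ is of order $10^{-57}$, and $N_0$ is also enormous. We chose the constants to make the proof easy to check and have not tried to improve them.

\section{Unreliable Channels}
\label{sec:unrel}

One might expect random losses to break up the chain behind Theorem~\ref{thm:whittle}(b). They do not, because the deliveries of neighboring sources remain tied together on every sample path. The condition $\rho(1-p)<1$ below is the bounded cost condition of \cite{tm} for these sources. Without it, even a single source has infinite cost.

\begin{framed}
\begin{theorem}
\label{thm:lossy}
Fix $\rho>1$ and $p\in(0,1)$ with $\rho(1-p)<1$. There is a constant $c(\rho,p)>0$ such that for every $N\ge2$ there are $N$ scalar LTI sources, all with $G^2=\rho$ and success probability $p$, for which $C^*<\infty$ and
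\[C(\pi^W)\ge c(\rho,p)\,\frac{\rho^N}{N^2}\,C^*\]
from every initial state.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:lossy}.
\end{IEEEproof}

We do not prove a matching upper bound for unreliable channels. Our proof of Theorem~\ref{thm:main} also uses reliability, and we make no claim about general decoupled rules under losses.

\section{Conclusion}

We studied the limits of scheduling with monotone indices that are computed one source at a time. For reliable channels and costs of growth $\rho$, the Whittle index policy has worst-case ratio $\rho^{N-2}$ up to factors polynomial in $N$. From the fresh start, every other decoupled rule also loses an exponential factor as $N$ grows, already on linear systems of dimension at most two. A subexponential guarantee therefore needs something outside our definition, such as knowledge of the other sources, memory or randomization.

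Several questions remain. The best constant in the exponent for decoupled rules is unknown. Our oscillation uses two-dimensional systems, and we do not know whether some decoupled rule has a subexponential ratio on scalar systems. It would also be interesting to know whether Theorem~\ref{thm:main} holds under a fixed probability of loss.

\appendix

\subsection{Proof of Theorem~\ref{thm:whittle}}
\label{pf:whittle}

\subsubsection{Upper bound}
Let $\lambda=\max_iW_i(1)$, and relabel the sources so that source $1$ attains the maximum. Thus $\lambda=f_1(2)-f_1(1)$. If $\lambda=0$, all costs are constant and there is nothing to prove. Assume $\lambda>0$. We bound first the size of the peaks in cost, and then their frequency.

By \eqref{eq:wrc}, $W_i(h)\ge h\delta_i(h+1)$. Also, for $k\ge1$,
\[(h+k)\delta_i(h+k+1)\le(k+1)\rho^k\,h\delta_i(h+1).\]
Summing over $1\le k\le a$ gives
\begin{equation}
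\label{eq:growth}
W_i(h+a)\le(a+1)^2\rho^aW_i(h),\qquad a\ge0.
\end{equation}
Put $K=N^4\rho^{N-2}/16$. We claim that for all $i$ and all $t>N$,
\begin{equation}
\label{eq:peak}
f_i(A_i(t))\le f_i(1)+K\lambda.
\end{equation}
Let $x=A_i(t)$, and assume $x\ge2$. By \eqref{eq:wrc}, $f_i(x)-f_i(1)\le W_i(x-1)$. If $x\le N$, then \eqref{eq:growth} bounds this by $(N-1)^2\rho^{N-2}\lambda\le K\lambda$.

If $x>N$, source $i$ was not served in slots $t-N,\dots,t-1$. So some other source $j$ has two consecutive services $t'<t''$ in these slots. In slot $t''$, the index of $i$ was at most $W_j(t''-t')$. Let $a=t''-t'-1$ and $b=t-1-t''$, so that $a+b\le N-2$. Applying \eqref{eq:growth} to $j$ and then to $i$, we get
\[W_i(x-1)\le(a+1)^2(b+1)^2\rho^{a+b}\lambda\le K\lambda.\]
This proves \eqref{eq:peak}.

Next we use the Lagrangian bound of \cite{whittle} with charge $\lambda$. For $i\ge2$, let
\[\psi_i(k)=\sum_{j=1}^kf_i(j),\qquad v_i=\inf_{k\ge1}\frac{\psi_i(k)+\lambda}{k}\ge f_i(1).\]
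Suppose that a schedule serves source $i$ exactly $n_i$ times in $T$ slots. These services cut the slots into at most $n_i+1$ intervals, and an interval of length $k$ costs at least $\psi_i(k)\ge kv_i-\lambda$. So source $i$ pays at least $Tv_i-\lambda(n_i+1)$. Source $1$ has age at least $2$ after each service of another source, so it pays at least $Tf_1(1)+\lambda(\sum_{i\ge2}n_i-1)$. Adding these bounds and letting $T\to\infty$, we obtain
\begin{equation}
\label{eq:lag}
C^*\ge f_1(1)+\sum_{i\ge2}v_i.
\end{equation}

We need two implications:
\begin{align}
W_i(h)\le\lambda&\ \Longrightarrow\ f_i(h+1)\le v_i,\label{eq:imp1}\\
W_i(h)\ge\lambda&\ \Longrightarrow\ \lambda/h\le v_i.\label{eq:imp2}
\end{align}
For \eqref{eq:imp1}, note that $\psi_i(k)-kf_i(h+1)$ is minimized at $k=h$, where it equals $-W_i(h)\ge-\lambda$. For \eqref{eq:imp2}, we check that $\psi_i(k)+\lambda\ge k\lambda/h$. This is clear for $k\le h$. For $k>h$ it follows from $\psi_i(k)\ge(k-h)f_i(h+1)$ and $hf_i(h+1)\ge W_i(h)\ge\lambda$.

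The index of source $1$ is always at least $\lambda$. By \eqref{eq:imp2}, $\pi^W$ therefore serves a source $i\ge2$ only at ages of at least $\lambda/v_i$. By \eqref{eq:lag}, the long-run fraction of slots not given to source $1$ is at most $C^*/\lambda$.

Call slot $t$ \emph{quiet} if source $1$ is served in both slots $t-2$ and $t-1$. The largest index in slot $t-1$ is then $\lambda$. So in slot $t$, source $1$ pays $f_1(1)$, and each $i\ge2$ pays at most $v_i$ by \eqref{eq:imp1}. The other slots have long-run fraction at most $2C^*/\lambda$, and \eqref{eq:peak} applies to them. Hence
\[C(\pi^W)\le C^*+NK\lambda\cdot\frac{2C^*}{\lambda}\le N^5\rho^{N-2}C^*.\]

\subsubsection{Lower bound}
Let $\varphi(h)=\sum_{k=0}^{h-1}\rho^k$. This is the cost of a scalar source with $G^2=\rho$ and unit noise variance. Let $w$ be its Whittle index. The \emph{chain network} with parameter $\epsilon>0$ has sources $0,\dots,N-1$, all with $G^2=\rho$. Source $0$ has variance $1$, and source $j\ge1$ has variance $\epsilon\rho^{j-1}$. Costs and indices are proportional to the variance. We state the next lemma so that it also covers losses.

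\begin{lemma}
\label{lem:chain}
Consider the chain network with a common success probability. Suppose that $w(h+1)>\rho w(h)>0$ for all $h\ge1$, and that $\epsilon w(M-1)<w(1)$ for an integer $M\ge2$. Then, from every initial state, $C(\pi^W)\ge\epsilon\rho^{N-2}\varphi(M)/M$.
\end{lemma}
\begin{IEEEproof}
Fix a sample path, and let $n_j$ count the deliveries of source $j$ in the first $T$ slots. The index of source $0$ is at least $w(1)$, so source $1$ is scheduled only at ages of at least $M$. Thus $n_1\le T/M+1$.

Let $1\le j\le N-2$. After a delivery by $j+1$, we have $A_j\ge A_{j+1}+1$ until $j$ delivers. During this time $\rho^{j-1}w(A_j)>\rho^jw(A_{j+1})$, so $j+1$ is not scheduled. Hence $n_{j+1}\le n_j+1$, and $n_{N-1}\le T/M+N$.

Source $N-1$ has age below $M$ in at most $(M-1)(n_{N-1}+1)$ slots. That leaves at least $T/M-M(N+1)$ slots, in each of which it pays at least $\epsilon\rho^{N-2}\varphi(M)$.
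\end{IEEEproof}

For reliable channels, $w(h)=\sum_{j=1}^hj\rho^j$, so $w(h+1)>\rho w(h)$. Take $M=3N$ and $\epsilon=\rho/(M\varphi(M))$. Since $w(M-1)\le(M-1)\varphi(M)$, we have $\epsilon w(M-1)<\rho=w(1)$. Lemma~\ref{lem:chain} gives
\[C(\pi^W)\ge\rho^{N-1}/(9N^2).\]
Now repeat the schedule $0,1,0,2,\dots,0,N-1$. Source $0$ has average cost $1+\rho/2$. Since $\varphi(M)\ge\rho^{N+2}\varphi(2N-2)$, every other source has average cost at most $\epsilon\rho^{N-2}\varphi(2N-2)\le1/(3N)$. Thus $C^*\le4/3+\rho/2\le2\rho$, and part (b) follows.

\subsection{Proof of Theorem~\ref{thm:greedy}}
\label{pf:greedy}

Since $\Phi$ is not nearly greedy, there are profiles $g,g'$ and integers $h,h'\in[u,Lu]$ with
\[g(h/u)\ge g'(h'/u)+\sigma/2,\qquad\Phi(f_g,h)\le\Phi(f_{g'},h').\]
Both ages may exceed $N$, so we compare them through a third source with a small age. Let
\[z=\lceil\kappa u\rceil,\qquad r=\lfloor9z/10\rfloor+1\le z,\]
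and define the profile
\[g_0(x)=g(h/u)-\sigma/4+(x-z/u).\]
Then $\Phi(f_g,h)\le\Phi(f_{g_0},z)$ or $\Phi(f_{g_0},z)\le\Phi(f_{g'},h')$.

In each case we choose fewer than $N$ sources, a number $\ell$ and an index policy $\pi$ with the following properties, whatever the remaining sources are.
\begin{enumerate}
\item[(i)] $C(\pi^\Phi)\ge\rho^{u\ell}/(10N^2)$.
\item[(ii)] Under $\pi$, the chosen sources eventually have ages at most $3N$ and levels at most $\ell-\kappa^2$.
\end{enumerate}

\subsubsection{Case 1}
Suppose $\Phi(f_g,h)\le\Phi(f_{g_0},z)$. Give the first $r$ sources the profile $g_0$, and the next $n=\lfloor h/10\rfloor+1$ sources the profile $g$. Let $\ell=g(h/u)$. Since $n/h+r/z>1$, Lemma~\ref{lem:test} and \eqref{eq:profile} give (i).

Apply Lemma~\ref{lem:tier} with period $2z$, taking $U$ to be the sources with profile $g_0$ and $V$ those with profile $g$. For large $N$, the levels in $U$ are eventually at most $\ell-\sigma/4+z/u\le\ell-\sigma/8$. The ages in $V$ are eventually at most $2z+2n\le h/2$. Since $h\ge u$ and $g$ has slope at least $\sigma$, the levels in $V$ are at most $\ell-\sigma/2$. This gives (ii).

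\subsubsection{Case 2}
Suppose $\Phi(f_{g_0},z)\le\Phi(f_{g'},h')$. Give the first $n=\lfloor h'/10\rfloor+1$ sources the profile $g'$, and the next $r$ sources the profile $g_0$. Let $\ell=g_0(z/u)$, so that $\ell\ge g'(h'/u)+\sigma/4$. Since $r/z+n/h'>1$, Lemma~\ref{lem:test} again gives (i).

Apply Lemma~\ref{lem:tier} with period $z'=\lfloor(1-\kappa)z\rfloor$, which exceeds $r$ for large $N$. Take $U$ to be the sources with profile $g_0$ and $V$ those with profile $g'$. The levels in $U$ are eventually at most $\ell-\kappa z/u\le\ell-\kappa^2$. As $N\to\infty$,
\[\frac{z'}{z'-r}\longrightarrow\frac{10(1-\kappa)}{1-10\kappa}<10(1+10\kappa).\]
Since $z'\le\kappa h'+1$, for large $N$ the ages in $V$ are eventually at most
\[z'+(h'+10)(1+10\kappa)\le(1+12\kappa)h'\le3N.\]
The slope of $g'$ is at most $1$, so the levels in $V$ are at most $g'(h'/u)+12\kappa L\le\ell-\sigma/8$. This gives (ii).

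In both cases, fill the network with scalar sources that have $G=0$ and noise variance $\rho^{u(\ell-\kappa^2)}$. Their cost equals this variance at every age. By (ii) and \eqref{eq:profile}, $C(\pi)\le6N^2\rho^{u(\ell-\kappa^2)}$. With (i), we get $C(\pi^\Phi)/C(\pi)\ge\rho^{\kappa^2u}/(60N^4)$, which proves the theorem.

\subsection{Proof of Theorem~\ref{thm:osc}}
\label{pf:osc}

In this proof, times and ages are measured in units. Slots occur at the positive multiples of $1/u$, and all times below are such multiples. An interval $[a,b)$ thus has room to serve mass $b-a$. The age of a source is the time since its last service, and we regard every source as served at time $0$. A class \emph{occupies} an interval if the slots of that interval serve distinct members of the class.

An alarm with threshold $\theta$ is \emph{armed} when the age of its source is at least $\theta$. It \emph{rings} when the age is at least $\theta+1$.

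\subsubsection{Priority rules}
As long as all ages are at most $L$, the policy $\pi^\Phi$ obeys two rules.
\begin{enumerate}
\item[(R1)] If some alarm of rank $k$ rings, then the source served is armed at some rank $k$ or higher.
\item[(R2)] If only members of $\cB$ are served in an interval of length $12$, then every member of $\cB$ is served in it.
\end{enumerate}

For (R1), the ringing source has age at least $1$ and level at least $\sigma_k$. Consider a source of age $y$ that is not armed at any rank $k$ or higher. It would not be so armed at age $\max(y,1)$ either, since every threshold is $0$ or exceeds $1$. At that age its pieces of rank at least $k$ are negative, and each piece of rank $j<k$ is at most $\sigma_jL\le\sigma_k/2$. Since $\Phi$ is nearly greedy and non-decreasing in age, this source has a smaller index than the ringing one.

For (R2), note that a member of $\cB$ of age $y$ is not served while another has age $x\ge y+2$. Indeed, $x\ge\max(y,1)+1$, so the levels at ages $x$ and $\max(y,1)$ differ by at least $\sigma$. Suppose that some member of $\cB$ is not served in $[a,a+12)$. Then no member is served twice in $[a+2,a+12)$. These $10u$ slots would serve $10u$ distinct other members of $\cB$, which is impossible.

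From time $1$ on, fewer than $u$ sources have age below $1$, so some member of $\cB$ rings at rank $1$. By (R1), \emph{only armed sources are served from time $1$ on}.

\subsubsection{Backlogs}
Let $U$ be a set of mass $n$. For each member, fix one of its alarms and its most recent service. The member is \emph{pending} until it is served again. Its \emph{ring time} is the time of the fixed service plus $\theta+1$. We say that $U$ is \emph{ready at $r$} if, for every $j$, its $j$th smallest ring time is at most $r+(j-1)/u$. This holds, for example, if all ring times are at most $r$. A set that is ready at $r$ is ready at all later times. We use three facts.
\begin{enumerate}
\item[(F1)] If the fixed services took place in distinct slots before time $a$, and all thresholds are at most $\theta$, then $U$ is ready at $a-n+\theta+1$.
\item[(F2)] Let $U$ be ready at $r$, let $t\ge r$, and suppose that the members no longer pending at time $t$ have mass at most $t-r$. Then a pending member rings in every slot from $t$ on, until none is pending. We say that $U$ is \emph{backlogged from $t$}.
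\item[(F3)] Let $U$ be ready at $r$. Suppose that throughout $[r,r+n)$, a pending member is served whenever one rings. Then no member is pending at time $r+n$.
\end{enumerate}
Fact (F1) holds because the $j$th of the services took place no later than $a-n+(j-1)/u$. For (F2), take a slot $t'\ge t$. At most $(t'-r)u$ members have been served before it, while at least $\min\{nu,(t'-r)u+1\}$ ring times are at most $t'$. For (F3), let $t$ be the last slot of $[r,r+n)$ that serves no pending member. If there is no such slot, we are done. Otherwise no pending member rings at $t$, so at least $(t-r)u+1$ members have already been served. Each of the remaining $(r+n-t)u-1$ slots serves another.

\subsubsection{The invariant}
Call $T$ a \emph{restart time} if the following hold just before slot $T$, with all times measured relative to $T$.
\begin{enumerate}
\item[(I1)] All members of $\cP\cup\cQ$ were last served in $[-402,0)$. For some $x\in[-400,-390]$, all members of $\cP$ were last served in $[x,x+12)$.
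\item[(I2)] $\cD$ is ready at $0$ for its alarm of rank $2$, and $\cS$ is ready at $676$.
\item[(I3)] All members of $\cB$ were last served at or after $-530$, and all sources at or after $-1072$.
\end{enumerate}

\subsubsection{Reaching a restart time}
At time $1$, every source was last served in $[0,1)$. Only $\cB$ is armed in $[1,400)$. The class $\cD$ is ready at $402$ for rank $2$, and before time $630$ only its pending members are armed at rank $2$ or higher. By (R1) and (F3), all of $\cD$ is served in $[400,502)$.

Only $\cB$ is armed in $[502,670)$. By (R2), all of $\cB$ is served in $[658,670)$. It follows that in $[670,1285)$, only pending members of $\cP\cup\cQ$ are armed at rank $4$ or higher.

The class $\cP$ is not armed before $680$ and is ready at $682$. By (R1) and (F3), it is served in $[680,692)$. The class $\cQ$ is not armed before $670$, and all its pending members ring from $672$ on. So every slot from $672$ on serves a pending member of $\cP\cup\cQ$ until none is left. This set has mass $400$, so its service is complete at a time $T\in[1070,1072]$.

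Now (I1) holds with $x=680-T$. The ring times of $\cD$ at rank $2$ are below $903$, and those of $\cS$ are below $1382$. This gives (I2). Finally, (I3) holds because $658\ge T-530$ and $0\ge T-1072$. All ages so far are below $L$, so our use of (R1) and (R2) was valid.

\subsubsection{One cycle}
Shift time so that $0$ is a restart time. We show that a member of $\cD$ rings at rank $6$ at time $934$, and that there is another restart time $T'\in[1386,1392]$.

The argument moves forward in time, and the ages stay below $L$ throughout. Up to time $882$ they are at most $1954$, by (I3). By then every source will have been served again, so the ages are at most $1392$ for the rest of the cycle.

\textit{Step 1: $\cD$ is served.}
By (I1) and (I3), $\cB$ is not armed at rank $7$ before time $100$. Likewise, $\cQ$ is not armed before $268$, $\cP$ is not armed before $x+680\ge280$, and $\cS$ is not armed before $308$. By (I2) and (F2), $\cD$ is backlogged from $0$. A member of $\cD$ that has been served is not armed again before $400$. By (R1), $\cD$ occupies $[0,100)$. Afterwards it is not armed at rank $2$ before $400$, nor at rank $6$ before $885$.

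\textit{Step 2: $\cB$ fills the gap.}
Only $\cB$ is armed in $[100,268)$. By (R2), all of $\cB$ is served in $[256,268)$. Afterwards it is not armed at rank $7$ before $886$.

\textit{Step 3: $\cP$ and $\cQ$ collide.}
A member of $\cP\cup\cQ$ that is served at or after $268$ is not armed again before $938$. So in $[268,885)$, only pending members of $\cP\cup\cQ$ are armed at rank $4$ or higher.

By (I1) and (F1), $\cP$ is ready at $x+683$. By (R1) and (F3), all of $\cP$ is served in $[x+680,t_1)$, where
\[t_1=x+693\in[293,303].\]

We bound the mass of $\cQ$ that is served in $[0,t_1)$. A member served in $[0,x+680)$ was armed, so its previous service lies in $[-402,x+10)$. This interval has length $x+412$, and by (I1) at least $8$ of it was used by $\cP$. These members therefore have mass at most $x+404$. The interval $[x+680,t_1)$ has length $13$, of which $10$ goes to $\cP$. The total is thus at most $x+407=t_1-286$.

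By (F1), $\cQ$ is ready at $281$, so it is backlogged from $t_1$. Its pending members occupy an interval $[t_1,t_2)$, and
\[t_2\ge t_1+390-(t_1-286)=676.\]
By (F1), the set $\cP\cup\cQ$ is also ready at $281$. So (F3) gives $t_2\le681$.

The classes $\cD$ and $\cS$ are not armed in $[100,t_1)$, so they are not served in $[100,t_2)$. At time $t_2$, the last services of $\cB$ lie in $[256,303)$.

\textit{Step 4: $\cS$ is served.}
All of $\cS$ is pending at $t_2\ge676$, so by (I2) it is backlogged from $t_2$. In $[t_2,885)$, only its pending members are armed at rank $3$ or higher. Hence $\cS$ occupies $[t_2,t_3)$, where
\[t_3=t_2+s\in[876,882].\]

\textit{Step 5: $\cB$ interrupts $\cD$.}
We now regard all members of $\cD\cup\cB$ as pending at time $t_3$. By Step 1, every pending member of $\cD$ rings at rank $2$. Some remain pending until at least $t_3+100>938$. In $[t_3,938)$, the only sources armed at rank $2$ or higher are pending members of $\cD$ and, no earlier than $886$, pending members of $\cB$. By (R1), every slot of $[t_3,938)$ serves one of these.

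By (F1), $\cB$ is ready at $303-10+631=924$ for rank $7$. By (R1) and (F3), all of $\cB$ is served in $[886,934)$. It is then not armed at rank $7$ before $1516$.

The mass of $\cD$ served in $[t_3,934)$ is therefore
\[934-t_3-10\le934-886.\]
By Step 1 and (F1), $\cD$ is ready at $886$ for its alarm of rank $6$. So it is backlogged at rank $6$ from $934$. In particular, \emph{a member of $\cD$ rings at rank $6$ at time $934$}. In $[934,1516)$, only pending members of $\cD$ are armed at rank $6$ or higher. So they occupy $[934,t_4)$, where
\[t_4=t_3+110\in[986,992].\]

\textit{Step 6: $\cP$ and $\cQ$ are put back in order.}
No member of $\cP\cup\cQ$ has been served since Step 3, and we regard them all as pending. The ring times of $\cP$ are below $t_1+681\le984$. By (F1), $\cQ$ is ready at $t_2-390+671\le962$. In $[t_4,1516)$, only pending members of $\cP\cup\cQ$ are armed at rank $4$ or higher. By (R1) and (F2), $\cP$ occupies $[t_4,t_4+10)$ and then $\cQ$ occupies $[t_4+10,T')$, where
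\[T'=t_4+400=t_3+510\in[1386,1392].\]

We check that $T'$ is a restart time. Condition (I1) holds with $x=-400$. By (F1), $\cD$ is ready for rank $2$ at $t_4-100+401=T'-99$, and $\cS$ is ready at $t_3-s+1381\le T'+671$. This gives (I2). All of $\cB$ was last served at or after $886\ge T'-530$, and every source at or after $t_2\ge676\ge T'-1072$. This gives (I3).

\subsubsection{Comparing the costs}
By induction, the cycle repeats forever. Each cycle has at most $1392u\le2N$ slots, and in one of them a member of $\cD$ has level at least $\sigma_6$. By \eqref{eq:profile},
\[C(\pi^\Phi)\ge\rho^{\sigma_6u}/(2N).\]

Let $\pi$ be the policy of Lemma~\ref{lem:tier} with $U=\cB\cup\cD$, $V=\cS\cup\cP\cup\cQ$ and a period of $550u$ slots. The set $U$ has mass $110$, and $V$ has mass at most $601$. So the ages are eventually at most $550$ units in $U$ and at most $1100$ units in $V$. No alarm of rank $6$ or $7$ is then armed, and every level is at most $\sigma_5L=\sigma_6/2$. By \eqref{eq:profile}, $C(\pi)\le6N^2\rho^{\sigma_6u/2}$. The ratio of the two costs is at least $\rho^{\sigma_6u/2}/(12N^3)$, which proves the theorem.

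\subsection{Proof of Theorem~\ref{thm:lossy}}
\label{pf:lossy}

We use the chain network of Appendix~\ref{pf:whittle}. Let $\tau$ be geometric on $\{1,2,\dots\}$ with parameter $p$, and let
\[\mu=\mathbb{E}[\rho^\tau]=\frac{p\rho}{1-\rho(1-p)}\in(1,\infty).\]
Substituting $\varphi(h)=(\rho^h-1)/(\rho-1)$ in \eqref{eq:wurc}, we get
\begin{align*}
w(h)&=p\sum_{j=1}^h\big(\mathbb{E}[\varphi(h+\tau)]-\varphi(j)\big)\\
&=\frac{p\rho^h}{\rho-1}\sum_{k=0}^{h-1}\big(\mu-\rho^{-k}\big).
\end{align*}
Every term of the last sum lies in $[\mu-1,\mu]$. In particular, $w(h+1)>\rho w(h)>0$.

Choose an integer $a=a(\rho,p)$ with $\rho^a\ge2\rho\mu^2$. Let $M=aN$ and $\epsilon=w(1)/w(M)$. Then $\epsilon w(M-1)<w(1)$, and
\[\frac{\mu-1}{\mu M}\,\rho^{1-M}\le\epsilon\le\rho^{1-M}.\]
Since $\varphi(M)\ge\rho^{M-1}$, Lemma~\ref{lem:chain} gives
\begin{equation}
\label{eq:lossylow}
C(\pi^W)\ge\frac{\mu-1}{\mu}\cdot\frac{\rho^{N-2}}{a^2N^2}.
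\end{equation}

For comparison, visit the sources in the cyclic order $0,1,0,2,\dots,0,N-1$, and repeat each transmission until it succeeds. The time $\Theta$ between two deliveries of a source is a sum of $k$ independent copies of $\tau$. Here $k=2$ for source $0$, and $k=2N-2$ for the others. Let $K'=\rho/(\rho-1)^2$. By the renewal reward theorem, the average cost of such a source, divided by its noise variance, is
\[\frac{\mathbb{E}\big[\sum_{h=1}^{\Theta}\varphi(h)\big]}{\mathbb{E}[\Theta]}\le K'\,\mathbb{E}[\rho^\Theta]=K'\mu^k.\]
The cost before the first delivery has finite mean and does not affect the average. Therefore
\begin{align*}
C^*&\le K'\mu^2+K'N\rho^{N-M}\mu^{2N}\\
&\le K'\big(\mu^2+N2^{-N}\big)\le K'(\mu^2+1).
\end{align*}
This bound does not depend on $N$. Together with \eqref{eq:lossylow}, it proves the theorem.

\end{document}
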